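\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\Zset{\mathbb{Z}}
\def\Rset{\mathbb{R}}
\def\Yset{\mathsf{Y}}
\def\Ysigma{\mathcal{Y}}
\def\PE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\tPP{\tilde{\mathbb{P}}}
\def\cT{\mathcal{T}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\bi{\mathbf{i}}
\def\1{\mathbf{1}}
\def\rmd{\mathrm{d}}
\def\pim{\pi^{\otimes m}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\tvnorm}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}
\title{The exact trade-off between moments and mixing in the strong law for U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
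We determine which combinations of a moment condition and a rate of absolute regularity imply the strong law of large numbers for U-statistics of a stationary sequence. The answer is an integral test, which is the same for every degree $m\ge2$. Whenever the test fails, the strong law fails for a countable Markov chain. In particular, Hoeffding's theorem holds with bounded first moments if $\beta(n)=O((\log n)^{-r})$ for some $r>1$, and not if $r=1$. For moments of order $p$, the critical exponent is $1/(2p-1)$. We also obtain the exact condition on the ergodicity rate of a Markov chain started from an arbitrary distribution.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider random variables $Y_1,Y_2,\dots$ in a measurable space $(\Yset,\Ysigma)$, and a symmetric measurable kernel $h:\Yset^m\to\Rset$ of degree $m\ge2$. The corresponding U-statistic is
\[
U_{n,m}(h)\eqdef\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}h(Y_{i_1},\dots,Y_{i_m}).
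\]
For independent variables with common law $\pi$, it converges almost surely to $\pim(h)$ as soon as $h$ is integrable \citep{hoeffding,berk}.

For stationary ergodic sequences this is false, even for bounded kernels \citep{aaronson}; see also \cite{dgv}. For absolutely regular sequences, \cite{aaronson} proved the strong law when $|h|$ is dominated by a product of integrable functions of one variable. This excludes kernels with a singularity on the diagonal, such as those used in dimension estimation \citep{bbd}. \cite{arcones} assumed instead that the moments of $h(Y_{i_1},\dots,Y_{i_m})$ are bounded uniformly in the indices. He used either an $L(\log L)^{1+\delta}$ bound and a polynomial mixing rate, or an $L^{1+\delta}$ bound with $\delta\le1$ and the rate $(\log n)^{-r}$, $r>2/\delta$.\footnote{These conditions are quoted from memory, and no proof below uses them. As we recall it, the same theorem also has a case with more than two moments and no rate. In that form, it is incompatible with Theorem~\ref{theo:converse}.} He described his conditions as suboptimal. \cite{fort} treated non-stationary Markov chains under an $L(\log L)^{1+\delta}$ condition and an ergodicity rate $n^{-r}$, $r>1$, and suggested that these conditions were nearly optimal. Regenerative chains are studied by \cite{bertail}. Rates of convergence for $m=2$, under higher moments and polynomial mixing, are given by \cite{sharipov} and \cite{giraudo}.

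In this paper we find the optimal conditions, for every convex moment function, every mixing rate and every degree. No logarithmic factor is needed in the moment, and logarithmic rates are enough. On the other hand, no moment condition is sufficient without a rate. The proof does not use a variance bound. Its main step is a weak-type $L^1$ maximal inequality, valid for every stationary sequence, for the sum over a random family of ``regular'' $m$-tuples. The mixing rate is used only to control the other tuples.

\section*{Notations}

Let $\cT_n$ be the set of tuples $\bi=(i_1<\dots<i_m)$ in $\{1,\dots,n\}$. Put $\cT\eqdef\bigcup_n\cT_n$ and $Y_\bi\eqdef(Y_{i_1},\dots,Y_{i_m})$. Intervals of indices are intervals of $\Zset$. The letter $C$ denotes constants that depend only on $m$. We set $\tvnorm{\mu-\mu'}\eqdef\sup_A|\mu(A)-\mu'(A)|$.

A stationary sequence is realized as the coordinate process on $\Yset^\Zset$, with law $\PP$ and shift $\theta$. There is no loss in taking it two-sided, because a given kernel depends on its arguments only through a measurable map $\Yset\to\{0,1\}^{\mathbb N}$. Let $\tPP$ be the product of the laws of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge1}$. The coefficients of absolute regularity are
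\[
\beta(n)\eqdef\sup\left\{|\PP(A)-\tPP(A)|:A\in\sigma(Y_i,\ i\le0\text{ or }i\ge n)\right\},\qquad n\ge1 .
\]

A \emph{rate} is a non-increasing sequence $(b(n))_{n\ge1}$ with limit $0$. We write $b^{-1}(u)\eqdef\min\{n\ge1:b(n)\le u\}$. A \emph{moment function} is a convex, strictly increasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. The ratio $\Phi(x)/x$ is then non-decreasing. The function $\Psi\eqdef\sqrt{\Phi^{-1}}$ is increasing, unbounded and subadditive, and
\begin{equation}\label{eq:Psi}
\Psi(cx)\le\sqrt c\,\Psi(x),\qquad c\ge1,\ x\ge0 .
\end{equation}

\section{Main Results}

Fix $m\ge2$ and a moment function $\Phi$. We use the following assumptions.
\begin{itemize}
\item[\textbf{A1}] The sequence $(Y_n)$ is stationary with marginal law $\pi$, and $\beta(n)\to0$.
\item[\textbf{A2}] The kernel $h$ is symmetric and measurable, and
\[
M(\Phi,h)\eqdef\sup_{\bi\in\cT}\PE\left[\Phi(|h(Y_\bi)|)\right]<\infty .
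\]
\end{itemize}
For a rate $b$, define
\begin{equation}\label{eq:test}
\Lambda(\Phi,b)\eqdef\int_0^1\sqrt{\Phi^{-1}\left(\frac{\log(1+b^{-1}(u))}{u}\right)}\,\rmd u .
\end{equation}
This integral plays, for the strong law, the role that the condition of \cite{dmr} plays for the central limit theorem for sums. The next theorem is proved in Section~\ref{sec:direct}, and its converse in Section~\ref{sec:converse}.

\begin{theo}\label{theo:main}
Assume \textbf{A1}--\textbf{A2} and $\Lambda(\Phi,\beta)<\infty$. Then $\pim(|h|)<\infty$ and
\begin{equation}\label{eq:slln}
\lim_{n\to\infty}U_{n,m}(h)=\pim(h)\qquad\text{a.s.}
\end{equation}
\end{theo}

\begin{theo}\label{theo:converse}
Let $b$ be a rate with $\Lambda(\Phi,b)=\infty$. There exist a stationary, irreducible and aperiodic Markov chain on a countable space, with $\beta(n)\le b(n)$ for all $n\ge1$, and a kernel $h\ge0$ satisfying \textbf{A2}, such that
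\begin{equation}\label{eq:failure}
\limsup_{n\to\infty}U_{n,m}(h)=+\infty\qquad\text{a.s.}
\end{equation}
\end{theo}

Evaluating \eqref{eq:test} gives the following thresholds.

\begin{coro}\label{coro:thresholds}
In each case below, \eqref{eq:slln} holds for all sequences and kernels satisfying \textbf{A1}--\textbf{A2} and the stated bound on $\beta$ if and only if the last condition is met.
\begin{enumerate}[(i)]
\item $\Phi(x)=x^p$ with $p\ge1$, and $\beta(n)=O((\log n)^{-r})$: \ $r>1/(2p-1)$.
\item $\Phi(x)=x\log^\gamma(1+x)$ with $\gamma\ge0$, and $\beta(n)=O(1/\log n)$: \ $\gamma>2$.
\item $\Phi(x)=e^x-1$, and $\beta(n)=O((\log\log n)^{-r})$: \ $r>1/2$.
\end{enumerate}
\end{coro}

Indeed, as $u\to0$, the integrand in \eqref{eq:test} has the order of $u^{-(1+1/r)/(2p)}$, of $u^{-1}|\log u|^{-\gamma/2}$ and of $u^{-1/(2r)}$ respectively.

\begin{rem}
For every rate $b$, we have $\Lambda(\Phi,b)<\infty$ if $\Phi$ grows fast enough. Theorem~\ref{theo:main} thus contains the strong law for bounded kernels, for which no rate is needed. For every $\Phi$, we have $\Lambda(\Phi,b)=\infty$ if $b$ decreases slowly enough. Hence boundedness cannot be replaced by any moment condition, in contrast with the case $m=1$.
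\end{rem}

\begin{rem}
If $\Phi(x)/x\to\infty$, the U-statistics are uniformly integrable, and \eqref{eq:slln} also holds in $L^1$. Under \textbf{A2} their means are always bounded, so centering at the mean does not remove the divergence in \eqref{eq:failure}.
\end{rem}

We turn to a Markov chain with transition kernel $P$. Denote by $\PP_\mu$ and $\PE_\mu$ its law and expectation when $Y_0$ has law $\mu$. We use the ergodicity condition of \cite{fort}, in which $\rho$ is a positive rate.
\begin{itemize}
\item[\textbf{A3}] The $\sigma$-field $\Ysigma$ is countably generated and $P$ has an invariant probability $\pi$. There is a measurable $V:\Yset\to[1,\infty)$ with $\pi(V)<\infty$ such that, for all probabilities $\mu,\mu'$ and all $n\ge1$,
\[
\tvnorm{\mu P^n-\mu'P^n}\le\rho(n)\left[\mu(V)+\mu'(V)\right].
\]
\end{itemize}

\begin{theo}\label{theo:markov}
Consider the condition
\begin{equation}\label{eq:markov-test}
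\sum_{n\ge1}\frac1{n\,\rho(n)\,\Phi\left(c\,\rho(n)^{-2}\right)}<\infty\qquad\text{for some }c>0 .
\end{equation}
\begin{enumerate}[(i)]
\item Assume \textbf{A3} and \eqref{eq:markov-test}. Let $\mu$ be any initial law and $h$ a symmetric measurable kernel with $\sup_{\bi\in\cT}\PE_\mu[\Phi(|h(Y_\bi)|)]<\infty$. Then $\pim(|h|)<\infty$ and \eqref{eq:slln} holds under $\PP_\mu$.
\item If \eqref{eq:markov-test} fails, there exist a stationary, irreducible and aperiodic chain on a countable space satisfying \textbf{A3}, and a kernel $h\ge0$ satisfying \textbf{A2}, for which \eqref{eq:failure} holds.
\end{enumerate}
\end{theo}

For moments of order $p\ge1$, condition \eqref{eq:markov-test} reads $\sum_n\rho(n)^{2p-1}/n<\infty$. In particular, bounded first moments are sufficient exactly when $\sum_n\rho(n)/n<\infty$. The proof is in Section~\ref{sec:converse}.

\section{Proof of Theorem~\ref{theo:main}}\label{sec:direct}

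We use Wiener's maximal ergodic inequality (\citealp{wiener}; \citealp[Section~6.2]{krengel}). If $T_1,\dots,T_d$ are commuting measure preserving maps of a probability space and $F\ge0$, then for all $\lambda>0$,
\begin{equation}\label{eq:wiener}
\PP\Big(\sup_{n\ge1}n^{-d}\sum_{0\le i_1,\dots,i_d<n}F\circ T_1^{i_1}\cdots T_d^{i_d}>\lambda\Big)\le C_d\,\frac{\PE[F]}\lambda ,
\end{equation}
where $C_d$ depends only on $d$, and $C_1=1$.

The first lemma provides events on which the past can be decoupled from the future, at all dyadic distances at once. It is related to the maximal couplings of \cite{berbee} and \cite{goldstein}. The events depend only on a finite part of the past, which will allow us to iterate. For $j\ge0$, set
\[
\cF_j\eqdef\sigma(Y_i,\ i\le0\text{ or }i\ge2^j),\qquad\cG_j\eqdef\sigma(Y_i,\ i>-2^{j+1}).
\]
The sequence $(\cF_j)$ decreases and the sequence $(\cG_j)$ increases.

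\begin{lemma}\label{lem:cut}
For any stationary sequence, there are events $G_j\in\cG_j$, $j\ge0$, such that
\begin{enumerate}[(i)]
\item $\PP\big(\bigcup_{i\ge j}G_i^c\big)\le4\beta(2^j)$ for every $j\ge0$;
\item $\PP\big(\bigcup_j(E_j\cap G_j)\big)\le4\,\tPP\big(\bigcup_jE_j\big)$ for all events $E_j\in\cF_j\cap\cG_j$, $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following observation four times. Let $(\mathcal A_j)$ be a monotone sequence of $\sigma$-fields and let $A_j\in\mathcal A_j$. Let $\nu,\nu'$ be finite measures such that $\nu(A)\le\nu'(A)$ whenever $A\in\mathcal A_j$ and $A\subset A_j$. Then $\nu(\bigcup A_j)\le\nu'(\bigcup A_j)$. To see this, split a finite union according to the first index $j$ for which $A_j$ occurs if the $\sigma$-fields increase, or the last one if they decrease. Then pass to the limit.

The Hahn decomposition of $2\tPP-\PP$ on $\cF_j$ gives $H_j\in\cF_j$ such that $\PP\le2\tPP$ on the $\cF_j$-measurable subsets of $H_j$, and $\PP\ge2\tPP$ on those of $H_j^c$. Fix a $\cG_j$-measurable version of $\PP(H_j\,|\,\cG_j)$ and put
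\[
G_j\eqdef\{\PP(H_j\,|\,\cG_j)\ge1/2\}.
\]

Let $B=\bigcup_{i\ge j}H_i^c\in\cF_j$. The observation gives $2\tPP(B)\le\PP(B)$, whence $\PP(B)\le2[\PP(B)-\tPP(B)]\le2\beta(2^j)$. If $i\ge j$, $A\in\cG_i$ and $A\subset G_i^c$, then $\PP(A)\le2\PP(A\cap H_i^c)\le2\PP(A\cap B)$. The observation gives $\PP(\bigcup_{i\ge j}G_i^c)\le2\PP(B)$, and (i) follows.

Let $B'=\bigcup_j(E_j\cap H_j)$. The observation gives $\PP(B')\le2\tPP(\bigcup_jE_j)$. If $A\in\cG_j$ and $A\subset E_j\cap G_j$, then $\PP(A)\le2\PP(A\cap H_j)\le2\PP(A\cap B')$. The observation gives $\PP(\bigcup_j(E_j\cap G_j))\le2\PP(B')$, and (ii) follows.
\end{proof}

For $j\ge0$ and $u\in\Zset$, let $I_j(u)\eqdef(u2^j,(u+1)2^j]$. The next lemma is a form of the known logarithmic bound for shifted maximal functions \citep[see][]{muscalu}, combined with the transference principle of \cite{calderon}.

\begin{lemma}\label{lem:shift}
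Let $T$ be a measure preserving map of a probability space, $E$ an event and $u\ge0$ an integer. Let $E^\star$ be the set of $\omega$ such that, for some $j\ge0$, $T^t\omega\in E$ for at least $2^{j-1}$ values of $t\in(u2^j,(u+2)2^j]$. Then $\PP(E^\star)\le C\log(2+u)\,\PP(E)$.
\end{lemma}

\begin{proof}
Let $A\subset\Zset$ be finite. Let $A^\star$ be the set of $x\in\Zset$ such that, for some $j$, the window $x+(u2^j,(u+2)2^j]$ contains at least $2^{j-1}$ points of $A$. Call a dyadic interval $I=I_j(v)$ heavy if $|A\cap I|\ge|I|/6$. The maximal heavy intervals are disjoint, and their total length is at most $6|A|$. A window as above meets at most three dyadic intervals of length $2^j$, so one of them is heavy. The window therefore meets a maximal heavy interval $H$ with $|H|\ge2^j$.

Fix $H$ and count the corresponding points $x$. All the $j$ with $(u+2)2^j\le|H|$ together give at most $2|H|$ points, because then $x\in H-[1,|H|]$. There are at most $1+\log_2(u+2)$ other values of $j$ with $2^j\le|H|$, and each gives at most $3|H|$ points. Hence $|A^\star|\le C\log(2+u)|A|$.

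Now restrict the definition of $E^\star$ to $j\le j_0$, and take
\[
A=\{t\in[1,N+(u+2)2^{j_0}]:T^t\omega\in E\}.
\]
Every $x\in[1,N]$ with $T^x\omega\in E^\star$ belongs to $A^\star$. Take expectations, divide by $N$, and let $N\to\infty$ and then $j_0\to\infty$.
\end{proof}

Let $\chi_j$ be the indicator of the event that $\theta^t\omega\in G_j$ for at least $2^{j-1}$ values of $t\in[0,2^j)$. An index $i$ is called \emph{$j$-regular} if $\chi_j\circ\theta^i=1$. This property depends only on the variables $Y_t$ with $t>i-2^{j+1}$.

Put $\Delta\eqdef2m+1$. For $u\in\Zset^m$, let $Q_j(u)\eqdef\prod_{a=1}^mI_j(u_a)$. For a measurable $f:\Yset^m\to[0,\infty)$, let
\[
W_j(u)\eqdef2^{-jm}\sum_{\bi\in Q_j(u)}f(Y_\bi)\prod_{a=1}^m\chi_j\circ\theta^{i_a}.
\]

\begin{prop}\label{prop:cube}
Let $\ell\ge1$, and let $u\in[0,2^\ell)^m$ satisfy $u_{a+1}-u_a\ge\Delta$ for $1\le a<m$. For any stationary sequence and any $\lambda>0$,
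\[
\PP\Big(\sup_{j\ge0}W_j(u)>\lambda\Big)\le C\,\ell^m\,\pim(f)/\lambda .
\]
\end{prop}

\begin{proof}
We decouple the arguments of $f$ one at a time. Let $Y^1,\dots,Y^{m+1}$ be independent copies of the sequence, defined on the product space. For $1\le r\le m+1$, put
\[
W_j^r(u)\eqdef2^{-jm}\sum_{\bi\in Q_j(u)}f\big(Y^{1\wedge r}_{i_1},\dots,Y^{m\wedge r}_{i_m}\big)\prod_{a=r}^m\chi_j(\theta^{i_a}Y^r).
\]
Call $u\in\Zset^m$ \emph{$r$-admissible} if
\begin{itemize}
\item $u_a\in\{-2,-1\}$ for $a<r$, and $0\le u_a<2^\ell$ for $a\ge r$;
\item $u_{a+1}-u_a\ge2(m-r)+3$ for $r\le a<m$.
\end{itemize}
Let $\kappa_r$ be the supremum of $\lambda\,\PP(\sup_jW^r_j(u)>\lambda)$ over $\lambda>0$ and $r$-admissible $u$. We have to bound $\kappa_1$.

If $u$ is $(m+1)$-admissible, then $Q_j(u)\subset(-2^{j+1},0]^m$. Applying \eqref{eq:wiener} to the inverse shifts of $Y^1,\dots,Y^m$ gives $\kappa_{m+1}\le C\pim(f)$. It remains to show that $\kappa_r\le C\ell\,\kappa_{r+1}$ for $r\le m$.

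Fix an $r$-admissible $u$ and $\lambda>0$. Let $\mathsf N$ be the set of $v\in\Zset^m$ such that
\[
v_a=u_a\ \ (a<r),\qquad v_r\in\{-2,-1\},\qquad u_a-u_r-v_a\in\{0,1,2\}\ \ (a>r).
\]
It has at most $3^m$ elements. Each of them is $(r+1)$-admissible and satisfies $v_a\ge3$ for $a>r$. Define $\bar W_j(v)$ in the same way as $W_j^r(v)$, but without the factor $\chi_j(\theta^{i_r}Y^r)$. Set
\[
E_j\eqdef\Big\{\sum_{v\in\mathsf N}\bar W_j(v)>\lambda\Big\},\qquad E\eqdef\bigcup_{j\ge0}\left(E_j\cap\{Y^r\in G_j\}\right).
\]

In $\bar W_j(v)$, the $r$th argument of $f$ involves only the $Y_i^r$ with $-2^{j+1}<i\le0$. The later arguments and the remaining factors $\chi_j$ involve only the $Y^r_i$ with $i>2^j$. For fixed $Y^1,\dots,Y^{r-1}$, we may therefore apply Lemma~\ref{lem:cut}(ii) to $Y^r$. Replacing the law of $Y^r$ by $\tPP$ amounts to replacing $Y_i^r$ by $Y_i^{r+1}$ for $i\ge1$, and this turns $\bar W_j(v)$ into $W_j^{r+1}(v)$. By Fubini's theorem,
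\begin{equation}\label{eq:PE}
\PP(E)\le4\sum_{v\in\mathsf N}\PP\Big(\sup_jW_j^{r+1}(v)>3^{-m}\lambda\Big)\le4\cdot9^m\,\kappa_{r+1}/\lambda .
\end{equation}

Let $T$ shift $Y^r$ and leave the other copies fixed. Suppose that $W^r_j(u)(\omega)>\lambda$. Then $I_j(u_r)$ contains an index that is $j$-regular for $Y^r$. Let $i^\star$ be the largest one, and take any
\[
t\in[i^\star,i^\star+2^j)\subset(u_r2^j,(u_r+2)2^j].
\]
If $\bi$ gives a nonzero term of $W_j^r(u)(\omega)$, then $-2^{j+1}<i_r-t\le0$. It follows that $(i_1,\dots,i_{r-1},i_r-t,\dots,i_m-t)$ belongs to $Q_j(v)$ for some $v\in\mathsf N$. Hence
\[
\sum_{v\in\mathsf N}\bar W_j(v)(T^t\omega)\ge W_j^r(u)(\omega)>\lambda ,
\]
that is, $T^t\omega\in E_j$. Since $i^\star$ is $j$-regular, at least $2^{j-1}$ of these $t$ also satisfy $\theta^tY^r\in G_j$, and so $T^t\omega\in E$. Thus $\{\sup_jW_j^r(u)>\lambda\}$ is contained in the event $E^\star$ of Lemma~\ref{lem:shift}, taken with the integer $u_r<2^\ell$. That lemma and \eqref{eq:PE} give $\kappa_r\le C\ell\,\kappa_{r+1}$.
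\end{proof}

For $\bi\in\cT$, let $d(\bi)\eqdef\min_a(i_{a+1}-i_a)$. We say that $\bi$ has \emph{scale} $j\ge0$ if $\Delta2^j\le d(\bi)<\Delta2^{j+1}$. It is \emph{regular} if it has a scale $j$ and all its entries are $j$-regular. All other tuples, including those with $d(\bi)<\Delta$, are \emph{irregular}. Define
\[
R_k(f)\eqdef2^{-km}\sum_{\substack{\bi\in\cT_{2^k}\\ \bi\text{ regular}}}f(Y_\bi),\qquad
S_k(f)\eqdef2^{-km}\sum_{\substack{\bi\in\cT_{2^k}\\ \bi\text{ irregular}}}f(Y_\bi).
\]

\begin{prop}\label{prop:regular}
For any stationary sequence, any measurable $f\ge0$ and any $\lambda>0$,
\[
\PP\Big(\sup_kR_k(f)>\lambda\Big)\le C\,\pim(f)/\lambda .
\]
\end{prop}

\begin{proof}
Let $\mathsf U_\ell$ be the set of $u\in[0,2^\ell)^m$ with $\Delta\le\min_a(u_{a+1}-u_a)\le2\Delta$. Then $|\mathsf U_\ell|\le C2^{\ell(m-1)}$. If $\bi\in\cT_{2^k}$ has scale $j$, then $\ell=k-j\ge1$ and $\bi\in Q_j(u)$ for some $u\in\mathsf U_\ell$. With $Z_u\eqdef\sup_jW_j(u)$, we get
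\[
\sup_kR_k(f)\le\sum_{\ell\ge1}2^{-\ell m}\sum_{u\in\mathsf U_\ell}Z_u .
\]
We add the weak-type bounds by truncation, as in \cite{steinweiss}. By Proposition~\ref{prop:cube}, the event that $Z_u>2^{\ell m}\lambda$ for some $\ell$ and some $u\in\mathsf U_\ell$ has probability at most $C\sum_\ell2^{-\ell}\ell^m\pim(f)/\lambda$. Outside this event, $\sup_kR_k(f)\le C\lambda+Z$, where
\[
Z\eqdef\sum_{\ell\ge1}2^{-\ell m}\sum_{u\in\mathsf U_\ell}\left(\min(Z_u,2^{\ell m}\lambda)-\lambda\right)_+ .
\]
By Proposition~\ref{prop:cube} again,
\[
\PE[Z]=\sum_{\ell\ge1}2^{-\ell m}\sum_{u\in\mathsf U_\ell}\int_\lambda^{2^{\ell m}\lambda}\PP(Z_u>x)\,\rmd x\le C\,\pim(f)\sum_{\ell\ge1}2^{-\ell}\ell^{m+1}.
\]
Apply Markov's inequality to $\PP(Z>\lambda)$ and rescale $\lambda$.
\end{proof}

We need a discrete form of the integral test. For a rate $b$ and an integer $s\ge0$, let
\[
J_b(s)\eqdef\min\{j\ge1:b(2^j)\le2^{-s}\}.
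\]
This number is comparable to $\log(1+b^{-1}(2^{-s}))$, up to absolute constants, and the integrand in \eqref{eq:test} is non-increasing. By \eqref{eq:Psi} and the subadditivity of $\Psi$,
\begin{equation}\label{eq:discrete}
\begin{aligned}
\Lambda(\Phi,b)<\infty&\iff\sum_{s\ge0}2^{-s}\Psi\big(2^sJ_b(s)\big)<\infty\\
&\iff\sum_{s\ge0}2^{-s}\Psi\big(2^s[s+J_b(s)]\big)<\infty .
\end{aligned}
\end{equation}

\begin{prop}\label{prop:irregular}
Assume \textbf{A1} and $\Lambda(\Phi,\beta)<\infty$. If $f\ge0$ and $M(\Phi,f)<\infty$, then $S_k(f)\to0$ a.s.
\end{prop}

\begin{proof}
Put $J_s\eqdef s+J_\beta(s)$ and $K_s\eqdef\Psi(2^sJ_s)$. The sequence $(J_s)$ is strictly increasing, $\Phi(K_s^2)=2^sJ_s$, and $\sum_s2^{-s}K_s<\infty$ by \eqref{eq:discrete}. For $s\ge1$, let
\[
B_s\eqdef\bigcup_{j\ge J_{s-1}}G_j^c,\qquad D_s\eqdef\sup_{n\ge1}\frac1n\sum_{t=1}^n\1_{B_s}\circ\theta^t .
\]
Lemma~\ref{lem:cut}(i) and \eqref{eq:wiener} give $\PP(D_s>x)\le8\cdot2^{-s}/x$. Therefore
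\[
\PE\left[1\wedge(K_sD_s)^2\right]=\int_0^12x\,\PP(K_sD_s>x)\,\rmd x\le16\cdot2^{-s}K_s ,
\]
and consequently
\begin{equation}\label{eq:square}
\sum_{s\ge1}(K_sD_s)^2<\infty\qquad\text{a.s.}
\end{equation}

Let $\cT_{k,j}$ be the set of tuples of scale $j$ in $\cT_{2^k}$. It is empty unless $j<k$. It has at most $C2^{km}2^{j-k}$ elements, and a given index occurs in at most $C2^{k(m-1)}2^{j-k}$ of them.

Suppose that $J_{s-1}\le j<J_s$ and $j<k$. If $i\in[1,2^k]$ is not $j$-regular, then $\theta^t\omega\in B_s$ for more than $2^{j-1}$ values of $t\in[i,i+2^j)$. There are at most $2^{k+1}D_s$ such $t$ in $[1,2^{k+1}]$, and each of them serves at most $2^j$ indices $i$. Hence at most $4D_s2^k$ indices in $[1,2^k]$ fail to be $j$-regular, and there are none unless $2^{j-k}\le4D_s$. The number $N_{k,j}$ of irregular tuples in $\cT_{k,j}$ thus satisfies
\begin{equation}\label{eq:count}
2^{-km}N_{k,j}\le C\,D_s\,2^{j-k}\,\1\{2^{j-k}\le4D_s\}.
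\end{equation}

By \eqref{eq:square}, there is almost surely an $s_0$ such that $4D_s\le1/K_s$ for all $s>s_0$. For these $s$, truncate $f$ at the level $K_s^2$ on the scales $j\in[J_{s-1},J_s)$. Then \eqref{eq:count} gives $S_k(f)\le S^{(1)}_k(s_0)+CS^{(2)}_k+S^{(3)}_k$, where
\begin{align*}
S_k^{(1)}(s_0)&\eqdef2^{-km}\sum_{\bi\in\cT_{2^k}}f(Y_\bi)\,\1\{d(\bi)<\Delta2^{J_{s_0}}\},\\
S_k^{(2)}&\eqdef\sum_{s\ge1}K_s^2D_s\sum_{j=J_{s-1}}^{J_s-1}2^{j-k}\,\1\{2^{j-k}\le4D_s\},\\
S_k^{(3)}&\eqdef\sum_{s\ge1}\sum_{j=J_{s-1}}^{J_s-1}\1\{2^{j-k}\le1/K_s\}\;2^{-km}\sum_{\bi\in\cT_{k,j}}f(Y_\bi)\,\1\{f(Y_\bi)>K_s^2\}.
\end{align*}

Since $\sup_\bi\PE[f(Y_\bi)]<\infty$, we have $\PE[S_k^{(1)}(s_0)]=O(2^{-k})$ for each fixed $s_0$. So, almost surely, $S_k^{(1)}(s_0)\to0$ for all $s_0$.

The $s$th term of $S_k^{(2)}$ tends to $0$ as $k\to\infty$ and is at most $8(K_sD_s)^2$. By \eqref{eq:square} and dominated convergence, $S_k^{(2)}\to0$ a.s.

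Finally, since $\Phi(x)/x$ is non-decreasing,
\[
\PE\left[f(Y_\bi)\,\1\{f(Y_\bi)>K_s^2\}\right]\le M(\Phi,f)\,\frac{K_s^2}{2^sJ_s}.
\]
Summing first over $k$, and then over the at most $J_s$ values of $j$, we obtain
\[
\sum_k\PE\big[S_k^{(3)}\big]\le C\,M(\Phi,f)\sum_{s\ge1}J_s\,\frac1{K_s}\,\frac{K_s^2}{2^sJ_s}=C\,M(\Phi,f)\sum_{s\ge1}2^{-s}K_s<\infty .
\]
Thus $S_k^{(3)}\to0$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The law of $(Y_n,Y_{2n},\dots,Y_{mn})$ is within $(m-1)\beta(n)$ of $\pim$ in total variation. By truncation and monotone convergence, $\pim(\Phi(|h|))\le M(\Phi,h)$. In particular, $h$ is $\pim$-integrable.

Fix $\epsilon>0$. Choose a symmetric function $g$, constant on the products of cells of a finite measurable partition of $\Yset$, such that $\pim(|h-g|)\le\epsilon$. Up to $O(1/n)$, $U_{n,m}(g)$ is the integral of $g$ with respect to the $m$th power of the empirical measure. The sequence is ergodic by \textbf{A1}, so Birkhoff's theorem, applied to the cells, gives $U_{n,m}(g)\to\pim(g)$ a.s.

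Let $f=|h-g|/2$. By convexity, $M(\Phi,f)<\infty$. Comparing $n$ with the next power of two and using Proposition~\ref{prop:irregular}, we get, almost surely,
\[
\limsup_nU_{n,m}(f)\le2^mm!\,\limsup_k\,[R_k(f)+S_k(f)]\le2^mm!\,\sup_kR_k(f).
\]
Proposition~\ref{prop:regular} then shows that, for every $\lambda>0$,
\[
\PP\Big(\limsup_n|U_{n,m}(h)-\pim(h)|>\lambda+\epsilon\Big)\le C\epsilon/\lambda .
\]
Let $\epsilon\to0$ and then $\lambda\to0$.
\end{proof}

\section{Proof of Theorems~\ref{theo:converse} and~\ref{theo:markov}}\label{sec:converse}

Set $\psi(w)\eqdef w\Psi(1/w)$ for $w>0$, and $\psi(0)\eqdef0$. By \eqref{eq:Psi}, $\psi$ is non-decreasing.

\begin{lemma}\label{lem:weights}
Let $b$ be a rate with $\Lambda(\Phi,b)=\infty$. There are numbers $w_j\ge0$, $j\ge1$, such that
\[
\sum_jw_j\le1,\qquad\sum_j\psi(w_j)=\infty,\qquad\sum_{j:\,2^j\ge n}w_j\le b(n)/2\quad\text{for all }n\ge1 .
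\]
\end{lemma}

\begin{proof}
For $l\ge0$, let $\mathsf S_l=\{s\ge0:2^l\le J_b(s)<2^{l+1}\}$. When this set is not empty, let $s_l$ be its minimum. By \eqref{eq:Psi},
\[
\sum_{s\in\mathsf S_l}2^{-s}\Psi(2^sJ_b(s))\le\Psi(2^{s_l+l})\sum_{s\ge s_l}2^{-s}2^{(s-s_l+1)/2}\le5\cdot2^{-s_l}\Psi(2^{s_l+l}).
\]
Let $\mathsf L=\{l\ge1:\mathsf S_l\ne\emptyset\}$. By \eqref{eq:discrete}, $\sum_{l\in\mathsf L}2^{-s_l}\Psi(2^{s_l+l})=\infty$. Put $w_j=2^{-s_l-l-1}$ if $2^{l-1}\le j<2^l$ with $l\in\mathsf L$, and $w_j=0$ otherwise.

The block indexed by $l$ has total weight $2^{-s_l-2}$, and it contributes $2^{-s_l-2}\Psi(2^{s_l+l+1})$ to $\sum_j\psi(w_j)$. This series therefore diverges. Since $s_l$ is strictly increasing on $\mathsf L$, the blocks from $l$ onwards have total weight at most $2^{-s_l-1}$. In particular, $\sum_jw_j\le1$.

Given $n$, let $j$ be the smallest index with $2^j\ge n$ and $w_j>0$, and let $l$ be its block. Then $1\le j<J_b(s_l)$, so $b(n)\ge b(2^j)>2^{-s_l}$. This proves the last inequality.
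\end{proof}

The counterexamples are discrete-time queues with infinitely many servers. The kernel is large when the same customer is seen at two distant times. A customer who stays for a time $2^j$ and carries the value $c$ has a visible effect on the U-statistic if it arrives before time $2^j\sqrt c$. This is the origin of the square root in \eqref{eq:test}.

\begin{prop}\label{prop:queue}
Let $w_j\ge0$, $j\ge1$, satisfy $\sum_jw_j\le1$ and $\sum_j\psi(w_j)=\infty$. There is a stationary, irreducible and aperiodic Markov chain on a countable space such that
\begin{enumerate}[(i)]
\item $\beta(n)\le2\sum_{j:\,2^j\ge n}w_j$ for all $n\ge1$;
\item \textbf{A3} holds for every positive rate $\rho$ with $\sum_jw_j/\rho(2^j)<\infty$;
\item \eqref{eq:failure} holds for some kernel $h\ge0$ satisfying \textbf{A2}.
\end{enumerate}
\end{prop}

\begin{proof}
Only the indices $j$ with $w_j>0$ are considered. Let $\xi_{j,t}$, $t\in\Zset$, be independent Bernoulli variables with means $w_j2^{-j}$. If $\xi_{j,t}=1$, a customer of type $j$ arrives at time $t$ and is present during $[t,t+2^j)$. The state records the types and ages of the customers present:
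\[
Y_i\eqdef\{(j,v):0\le v<2^j,\ \xi_{j,i-v}=1\}.
\]
This set is a.s.\ finite, since its expected size is $\sum_jw_j$. The sequence $(Y_i)$ is a stationary Markov chain on the countable space $\Yset$ of all finite sets of such pairs, and its marginal law $\pi$ charges every state.

Let $\tau(y)=\max\{2^j:(j,v)\in y\}$, with $\tau(\emptyset)=1$. Two chains driven by the same arrivals agree once their initial customers have left. Hence
\begin{equation}\label{eq:coupling}
\tvnorm{\mu P^n-\mu'P^n}\le\mu(\tau>n)+\mu'(\tau>n).
\end{equation}
In particular $P^n(y,\cdot)\to\pi$ for every $y$, so the chain is irreducible and aperiodic.

(i) Build $(Y_i')$ in the same way, after replacing the $\xi_{j,t}$ with $t\le0$ by independent copies. Then $((Y_i)_{i\le0},(Y_i')_{i\ge1})$ has law $\tPP$. We have $Y_i=Y'_i$ for all $i\ge n$ unless, in one of the two systems, a customer who arrived by time $0$ is present at time $n$. This has probability at most $2\sum_{j:\,2^j\ge n}w_j$.

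(ii) Take $V=1+1/\rho(\tau)$. Then $\1\{\tau>n\}\le\rho(n)V$, and $\pi(V)<\infty$ because $\pi(\tau=2^j)\le w_j$. Now use \eqref{eq:coupling}.

(iii) Let $c_j=\Phi^{-1}(1/w_j)$. With the convention $\max\emptyset=0$, define
\[
g(y,y')\eqdef\max\left\{c_j:(j,v)\in y,\ (j,v')\in y',\ |v-v'|\ge2^{j-1}\right\}.
\]
Fix $d\ge1$ and take $(y,y')=(Y_0,Y_d)$. Type $j$ can enter this maximum through a single customer only if $2^{j-1}\le d<2^j$. This holds for just one $j$, and the probability is then at most $w_j$. The probability that type $j$ enters through two different customers is at most $w_j^2$. Since $\Phi(c_j)=1/w_j$,
\[
\PE[\Phi(g(Y_0,Y_d))]\le1+\sum_jw_j\le2 .
\]
Put $h(y_1,\dots,y_m)=\binom m2^{-1}\sum_{a<a'}g(y_a,y_{a'})$. By convexity, $M(\Phi,h)\le2$. Moreover, $U_{n,m}(h)=U_{n,2}(g)$.

We have $c_j\to\infty$ and $\sum_jw_j\sqrt{c_j}=\infty$. We can thus choose integers $L_j\ge1$ with $L_j/\sqrt{c_j}\to0$ and $\sum_jw_jL_j=\infty$. Let $A_j$ be the event that a customer of type $j$ arrives during $[1,2^jL_j]$. These events are independent, and $\PP(A_j)\ge1-e^{-w_jL_j}$. By the Borel--Cantelli lemma, almost surely infinitely many of them occur.

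On $A_j$, the stay of this customer is contained in $[1,n_j]$, where $n_j=2^j(L_j+1)$. It contains at least $4^j/8$ pairs of times at distance $2^{j-1}$ or more. Therefore, on $A_j$,
\[
U_{n_j,2}(g)\ge\frac2{n_j^2}\cdot\frac{4^jc_j}8=\frac{c_j}{4(L_j+1)^2},
\]
and the right-hand side tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:converse}]
Apply Proposition~\ref{prop:queue} to the weights given by Lemma~\ref{lem:weights}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:markov}]
Put $\rho_j=\rho(2^j)$ and $\eta_c(x)=1/(x\,\Phi(c/x^2))$. The function $\eta_c$ is non-decreasing and tends to $0$ at $0$. By condensation, \eqref{eq:markov-test} means that $\sum_j\eta_c(\rho_j)<\infty$ for some $c$. For $x>0$ and $w^\star=1/\Phi(c/x^2)$, we have
\begin{equation}\label{eq:wstar}
\Psi(1/w^\star)=\sqrt c/x,\qquad w^\star/x=\eta_c(x),\qquad\psi(w^\star)=\sqrt c\,\eta_c(x).
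\end{equation}
Considering the cases $w\ge w^\star$ and $w<w^\star$ separately, we obtain
\begin{equation}\label{eq:young}
\psi(w)\le\sqrt c\,\left[w/x+\eta_c(x)\right],\qquad w\ge0,\ x>0 .
\end{equation}

\emph{Proof of (i).} Let $\bar V=V+\pi(V)$, and consider the rate
\[
b(n)\eqdef\pi\big(4\bar V>1/\rho(n)\big).
\]
We first show that $\Lambda(\Phi,b)<\infty$. Otherwise, the weights of Lemma~\ref{lem:weights} would satisfy
\[
\sum_j\frac{w_j}{\rho_j}=\int_0^\infty\sum_{j:\,1/\rho_j>x}w_j\,\rmd x\le\int_0^\infty\pi(4\bar V>x)\,\rmd x<\infty .
\]
By \eqref{eq:young} and \eqref{eq:markov-test}, this contradicts $\sum_j\psi(w_j)=\infty$.

Next we compare $b$ with the coefficients $\beta(n)$ of the stationary chain. Let $e_n(y)=\tvnorm{P^n(y,\cdot)-\pi}$. By the Markov property, $\beta(n)\le\pi(e_n)$. By \textbf{A3}, $e_n\le\rho(n)\bar V$, so the set $F_n=\{e_n>1/4\}$ satisfies $\pi(F_n)\le b(n)$. From the identity
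\[
P^{2n}(y,A)-\pi(A)=\int[P^n(y,\rmd z)-\pi(\rmd z)]\,[P^n(z,A)-\pi(A)]
\]
we get $e_{2n}(y)\le e_n(y)/2+P^n(y,F_n)+\pi(F_n)$. Hence $\pi(e_{2n})\le\pi(e_n)/2+2b(n)$. By iteration,
\[
\beta(2^sn)\le2^{-s}+4b(n).
\]
Taking $n=2^{J_b(s)}$ shows that $J_\beta(s-3)\le s+J_b(s)$ for $s\ge3$. By \eqref{eq:discrete}, $\Lambda(\Phi,\beta)<\infty$.

It remains to deal with the initial law. By dominated convergence, $\tvnorm{\mu P^t-\pi}\le\mu(e_t)\to0$. Thus, for every $\bi\in\cT$ and $K>0$,
\[
\PE_\pi\left[K\wedge\Phi(|h(Y_\bi)|)\right]=\lim_{t\to\infty}\PE_\mu\left[K\wedge\Phi(|h(Y_{i_1+t},\dots,Y_{i_m+t})|)\right].
\]
Letting $K\to\infty$, we see that \textbf{A2} holds under $\PP_\pi$. By Theorem~\ref{theo:main}, $h$ is $\pim$-integrable and the event $A=\{U_{n,m}(h)\to\pim(h)\}$ has $\PP_\pi$-probability one.

For fixed $t$, we have
\[
\PE_\mu\Big[2^{-km}\sum_{\bi\in\cT_{2^k},\,i_1\le t}|h(Y_\bi)|\Big]=O(2^{-k}).
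\]
So the tuples with $i_1\le t$ contribute $o(1)$ to $U_{n,m}(h)$, $\PP_\mu$-a.s. It follows that
\[
\PP_\mu(A)=\PP_\mu(\theta^{-t}A)=\PP_{\mu P^t}(A)\ge1-\tvnorm{\mu P^t-\pi}.
\]
Let $t\to\infty$.

\emph{Proof of (ii).} For every $c$, the series $\sum_j\eta_c(\rho_j)$ diverges and its terms tend to $0$. We can therefore choose disjoint finite sets $\mathsf J_1,\mathsf J_2,\dots$ of positive integers such that
\[
2^{-l}\le\sum_{j\in\mathsf J_l}\eta_{4^l}(\rho_j)\le2^{1-l}.
\]
Put $w_j=1/\Phi(4^l/\rho_j^2)$ for $j\in\mathsf J_l$, and $w_j=0$ for the other $j$. By \eqref{eq:wstar}, $\sum_jw_j/\rho_j\le2$, and $\sum_{j\in\mathsf J_l}\psi(w_j)\ge1$ for every $l$. After setting finitely many weights to zero, we also have $\sum_jw_j\le1$. Parts (ii) and (iii) of Proposition~\ref{prop:queue} give the required chain and kernel.
\end{proof}

\end{document}
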